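# Sparse Expected Fixed Points: From Brouwer to Carathéodory

Claude

*Autonomous unpublished manuscript*

## Abstract

An *expected fixed point* of a map $\phi:\mathcal X\to\mathcal X$ is a distribution $\mu$ with $\mathbb E_{x\sim\mu}[\phi(x)-x]\approx 0$. Zhang, Anagnostides, Tewolde, Berker, Farina, Conitzer, and Sandholm (2025) showed how to compute one in polynomial time. In dimension $d$, their solution needs at most $d+1$ atoms, whereas a solution with a single atom is a Brouwer fixed point. We ask what happens in between. For Lipschitz maps and a budget of $s$ atoms, we obtain two main results:

- For every $d$-dimensional polytope and every $s\le d/2$, the randomized query complexity is $(1/\epsilon)^{\Theta(d/s)}$ as $\epsilon\to0$. The lower bound holds on every convex body.
- Solutions with $d$ atoms can be computed in polynomial time, while finding one with at most $d/2$ atoms is PPAD-hard.

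It follows that efficient $\Phi$-regret minimization requires mixing over $\Theta(d)$ strategies in a round, in the worst case. The lower bound uses error-correcting codes over the reals to remove a constant fraction of the directions available to an atom, at the price of one embedded Brouwer instance.

## 1 Introduction

How much randomness does it take to make a fixed point easy to find? With none, the problem is PPAD-complete [Pap94, CD09], and on the $d$-dimensional cube it takes $\Theta(\epsilon^{-(d-1)})$ queries [HPV89, CD08, CT07]. Online learning inherits this barrier. The standard template for minimizing $\Phi$-regret computes a fixed point of a deviation in every round [GGM08], and a learner that plays a single point cannot avoid that computation [HK07].

Zhang, Anagnostides, Farina, and Sandholm [ZAFS24] observed that a learner that mixes needs only an *expected fixed point (EFP)*. Zhang et al. [ZAT+25] then computed EFPs in time $\mathrm{poly}(d,\log(1/\epsilon))$. They used this to learn and compute $\Phi$-equilibria for deviation sets of polynomial dimension.

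By Carathéodory's theorem, an EFP can be reduced to $d+1$ atoms. The whole passage from intractable to tractable therefore takes place between support $1$ and support $d+1$. It is not obvious where. Two atoms already provide $2d+1$ unknowns for $d$ equations, so a single biased coin might seem enough. This leads to our question: *what is the cost of an expected fixed point with $s$ atoms?*

### 1.1 Our results: the price of small support

Let $\mathcal X$ be a compact convex set of dimension $d$. An *$s$-sparse $\epsilon$-EFP* of $\phi:\mathcal X\to\mathcal X$ is a distribution $\mu$ on at most $s$ points such that
$$\big\|\mathbb E_{x\sim\mu}[\phi(x)-x]\big\|_1\le\epsilon .$$
Let $Q(\mathcal X,s,\epsilon)$ be the number of evaluations of $\phi$ that a randomized algorithm needs to find one with probability $2/3$, in the worst case over $2$-Lipschitz maps. Throughout,
$$j:=\lfloor d/s\rfloor .$$

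| Support | Upper bound | Lower bound |
|---|---|---|
| $s=1$ (known, on the cube) | $O(\epsilon^{-(d-1)})$ queries | $\Omega(\epsilon^{-(d-1)})$ queries; PPAD-hard |
| $2\le s\le d/2$ | $O(\epsilon^{-j})$ queries | $\Omega(\epsilon^{-j/6})$ queries; PPAD-hard |
| $d/2<s<d$ | $O(1/\epsilon)$ queries | Open question |
| $s=d$ | $\mathrm{poly}(d,\log(1/\epsilon))$ time | |
| $s=d+1$ (known) | $\mathrm{poly}(d,\log(1/\epsilon))$ time | |

*Table 1. Query bounds are for a fixed polytope. Our PPAD-hardness result is on the simplex.*

#### 1.1.1 Query complexity

Our main result determines the exponent of $1/\epsilon$ up to an absolute constant factor.

**Theorem 1.1.** *Fix $\mathcal X$ of dimension $d$ and let $\epsilon\to0$.*

1. *If $\mathcal X$ is a polytope and $s\le d$, then $Q(\mathcal X,s,\epsilon)=O(\epsilon^{-j})$. On the simplex $\Delta^d$, the bound is $s(13/\epsilon)^j$ for all $\epsilon\le1$.*
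2. *If $s\le d/2$, then $Q(\mathcal X,s,\epsilon)=\Omega(\epsilon^{-j/6})$.*

Thus $s$ atoms divide Brouwer's exponent by $\Theta(s)$. In particular, $\mathrm{poly}(d,1/\epsilon)$ queries suffice on the simplex if and only if $s=\Omega(d)$. The obstruction also appears at moderate precision when the dimension is large.

**Theorem 1.2.** *If $s=o(d/\log d)$, then $Q(\Delta^d,s,\epsilon)\ge2^{\Omega(d/s)}$ for some $\epsilon=d^{-O(\log 2s)}$.*

For any constant number of atoms, this is an exponential lower bound at inverse-polynomial precision.

#### 1.1.2 Computation and learning

For running time, we locate the threshold within a factor of two.

**Theorem 1.3.** *Let $\phi$ be $L$-Lipschitz.*

1. *Given oracle access to $\phi$ and $\mathcal X$, a $d$-sparse $\epsilon$-EFP can be computed in time $\mathrm{poly}(d,\log(L/\epsilon))$.*
2. *For $d\ge2$, either fixed or given in unary, computing a $\lfloor d/2\rfloor$-sparse $\epsilon$-EFP on $\Delta^d$ is PPAD-hard. This holds with $L=2$ and exponentially small $\epsilon$, and also with $\epsilon=1/(4(d+1)^3)$ and exponentially large $L$.*

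As a consequence, the regret minimizer of [ZAT+25] can be run with $d$ atoms per round whenever its features are Lipschitz. No efficient learner can do the same with $d/2$ atoms unless PPAD is tractable (Corollary 6.1).

### 1.2 Technical approach

**Upper bound.** Every point of a polytope can be written, continuously, as a mixture of $s$ points from a fixed $j$-dimensional set. Brouwer's theorem then gives an exact sparse EFP on that set, so it is enough to query a net of it.

**Lower bound.** We build the displacement $\phi(x)-x$ from a palette of vectors, no $d$ of which can cancel. Some atom of an $s$-sparse EFP must then use more than $j$ of these vectors. Such points always exist, and the task is to hide them.

Gao, Roghani, Rubinstein, and Saberi [GRRS24] hide the points where three colors meet in a Sperner coloring by nesting one planar instance per dimension. Each nesting multiplies the Lipschitz constant, so their query exponent is of order $1/d$. We need an exponent that grows with $j$ and does not deteriorate with $d$.

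To get it, we reduce the number of active vectors from $q$ to about $2q/3$ in one step. The step keeps only the nearly maximal coordinates of a vector in $\mathbb R^q$, so it fails when more than two thirds of the coordinates are tied. These ties form a union of many subspaces. We show that the union lies in a single Lipschitz graph of codimension about $q/3$, namely the zero set of a decoder for a real code. One Brouwer instance of that dimension hides the entire graph.

Hardness $M$ then costs a Lipschitz factor of $M^{O(1/q)}$. Since $q$ decreases geometrically to $j$, all steps together cost only $M^{O(1/j)}$.

### 1.3 Further related work

The closest technical predecessor is [GRRS24], from which we take the idea of nesting hard instances. Their three-color theorem, combined with our reduction in Section 5.1, gives another route to Theorem 1.3(2). It does not give Theorem 1.1(2) or Theorem 1.2. Rubinstein [Rub16] used error-correcting codes in Brouwer lower bounds to keep different parts of a hidden path apart. Our codes are the real ones of [Kas77, CT05], and they serve to flatten a set of ties.

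Our upper bound is inspired by Dobbins's theorem that every point of an $sj$-dimensional polytope is the barycenter of $s$ points in its $j$-faces [Dob15]. Theorem 1.3(1) makes Fenchel's refinement of Carathéodory's theorem for connected sets algorithmic; see [BK12] for that refinement.

Recent work strengthens EFPs by enlarging the class of test functions [ADF+26a]. In particular, *convex* EFPs are PPAD-hard under every fixed polynomial bound on the support [ADF+26b]. We keep the original, tractable definition and restrict only the support. Sparse equilibria of games have their own hardness results [FGK23, CHPS26]. Foster and Hart [FH21] contrast deterministic forecasting, based on fixed points, with finitely supported forecasting, based on minimax. We know of no earlier tradeoff between the support of an EFP and its query complexity.

## 2 Preliminaries

**Notation.** The $i$th coordinate of $z$ is $z[i]$, and $\Delta^d\subseteq\mathbb R^{d+1}$ is the probability simplex. We use the $\ell_1$ norm on $\mathcal X$ and, unless indicated otherwise, the $\ell_\infty$ norm on all auxiliary spaces. Lipschitz constants are taken to be at least $1$. We write $\mathrm{clip}(t):=\min\{1,\max\{0,t\}\}$, and $\pi$ denotes coordinatewise projection onto $[-1,1]^\ell$.

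A vector $z\in[0,1]^n$ is *$q$-thin* if its largest entry is $1$ and it has at most $q$ nonzero entries.

**Oracle access.** For running times, $\mathcal X$ is well-bounded and given by an oracle, as in [ZAT+25]. For PPAD-hardness, $\phi$ is given by a program that evaluates it on rational points in polynomial time, with a promised Lipschitz constant written in binary.

### 2.1 Hard Brouwer instances

**Definition 2.1.** An *$(\ell,N)$-field* is an $N$-Lipschitz map $G:[-1,1]^\ell\to[-1,1]^\ell$ such that $y[i]\,G(y)[i]\ge0$ whenever $|y[i]|=1$. A *root* is a point $y$ with $\|G(y)\|_\infty<1$. A finite family of fields is *$M$-hard* if finding a root with probability $2/3$ requires $M$ queries in the worst case.

The next lemma restates known results. Appendix A gives the original statements and the translations.

**Lemma 2.2** ([CT07, Rub16, CD09]).

1. *For each fixed $\ell\ge2$ and all large $N$, there is an $\Omega(N^{\ell-1})$-hard family of $(\ell,N)$-fields.*
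2. *For all large $\ell$, there is a $2^{\Omega(\ell)}$-hard family of $(\ell,O(\sqrt\ell))$-fields.*
3. *Finding a root of a succinctly given piecewise-linear $(2,N)$-field, with $N$ in binary, is PPAD-hard.*

We will use several instances at once.

**Lemma 2.3.** *An algorithm is given one field from each of $K$ families, all $M$-hard, and makes at most $Q$ queries to each. Suppose that on every input it queries a root of some field with probability at least $2/3$. Then $Q\ge M/(2K)$.*

*Proof.* Let $p_i$ be the best worst-case probability with which a $Q$-query algorithm queries a root in family $i$. By the minimax theorem, some distribution on that family limits every $Q$-query algorithm to probability $p_i$. Drawing the fields independently from these distributions gives $\sum_ip_i\ge2/3$. Hence some $p_i\ge2/(3K)$. Repeating the corresponding algorithm $2K$ times finds a root with probability at least $1-e^{-4/3}>2/3$. ∎

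## 3 Algorithms for sparse expected fixed points

### 3.1 Expected fixed points on a skeleton

**Proposition 3.1.** *Let $\mathcal X$ be a $d$-dimensional polytope and $s\le d$. There is a finite union $\mathcal K\subseteq\mathcal X$ of simplices of dimension at most $j$ such that every continuous $\phi:\mathcal X\to\mathcal X$ has an exact $s$-sparse EFP supported on $\mathcal K$. For $\Delta^d$, one can take $\mathcal K$ to be a union of $s$ faces.*

*Proof.* Take the barycentric subdivision of $\mathcal X$, and color each vertex by the dimension of the face it represents. The vertices of any simplex then have distinct colors in $\{0,\dots,d\}$. For $\Delta^d$, skip the subdivision and give its vertices distinct colors.

Since $s(j+1)\ge d+1$, the colors can be split into $s$ groups of size at most $j+1$. Let $\mathcal K$ be the union of the simplices whose colors all lie in one group.

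Write $z=\sum_v\beta_v(z)v$ in the barycentric coordinates of the triangulation, which are continuous in $z$. Let $\lambda_i(z)$ be the total weight on vertices of group $i$. When it is positive, let $x_i(z)\in\mathcal K$ be the weighted average of those vertices. Then $z=\sum_i\lambda_i(z)x_i(z)$. Define
$$\Psi(z):=\sum_{i:\lambda_i(z)>0}\lambda_i(z)\,\phi(x_i(z))\in\mathcal X .$$
This map is continuous, including where some $\lambda_i$ vanishes, because $\phi$ is bounded. By Brouwer's theorem, $\Psi(z)=z$ for some $z$. At that point, $\sum_i\lambda_i(z)\big(\phi(x_i(z))-x_i(z)\big)=0$. ∎

*Proof of Theorem 1.1(1).* Query an $\epsilon/3$-net of $\mathcal K$, which has $O(\epsilon^{-j})$ points. The map $\phi-\mathrm{id}$ is $3$-Lipschitz, so moving the atoms of Proposition 3.1 to the net gives an $\epsilon$-EFP. We find one without further queries by solving a linear program for each $s$-tuple of net points.

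A face of $\Delta^d$ of dimension at most $j$ has diameter at most $2$. The usual volume bound therefore gives it a net of size at most $(1+12/\epsilon)^j$. ∎

### 3.2 Saving one atom in polynomial time

**Lemma 3.2.** *Let $f:\mathcal X\to\mathbb R^d$ be $L$-Lipschitz, and let $\mu$ be an explicit distribution with $\|\mathbb E_\mu f\|\le\epsilon$. In time polynomial in the size of $\mu$, in $d$, and in $\log(L/\epsilon)$, one can compute $\mu'$ with at most $d$ atoms and $\|\mathbb E_{\mu'}f\|\le2\epsilon$.*

*Proof.* Put $g:=f-\mathbb E_\mu f$. By Carathéodory's reduction, we may assume that the values of $g$ at the atoms are affinely independent and average to zero with positive weights. If at most $d$ atoms remain, we are done.

Otherwise, call the atoms $x_0,\dots,x_d$. The vectors $g(x_1),\dots,g(x_d)$ form a basis, and in this basis all coordinates of $g(x_0)$ are negative. Bisect the segment $[x_0,x_1]$, maintaining endpoints $x,x'$ such that all coordinates of $g(x)$ are negative and some coordinate of $g(x')$ is not. Stop when $\|x-x'\|\le\epsilon/L$.

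Let $v$ be the first point on the segment from $g(x)$ to $g(x')$ at which a coordinate vanishes. Then $v+\sum_{i=1}^d\gamma_i\,g(x_i)=0$, where all $\gamma_i\ge0$ and at least one is zero. Give $x,x_1,\dots,x_d$ weights proportional to $1,\gamma_1,\dots,\gamma_d$. This distribution has at most $d$ atoms, and the mean of $g$ under it has norm at most $\|g(x)-v\|\le\epsilon$. ∎

The argument works in any norm. Theorem 1.3(1) follows by applying it to $f=\phi-\mathrm{id}$ and the $\epsilon/2$-EFP that [ZAT+25] compute in time $\mathrm{poly}(d,\log(1/\epsilon))$.

## 4 Thinning with error-correcting codes

This section builds a Lipschitz map that makes a thin vector thinner, unless evaluating the map reveals a root of a given field.

### 4.1 Decoders

Let $Z(q,b)$ be the set of vectors in $\mathbb R^q$ with at least $q-b$ equal coordinates.

**Definition 4.1.** A *$(q,b,\ell,\Gamma)$-decoder* consists of a linear map $\mathbf A:\mathbb R^\ell\to\mathbb R^q$ and a map $r:\mathbb R^q\to\mathbb R^\ell$, both $\Gamma$-Lipschitz, such that
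$$r(z+\mathbf Ay)=r(z)+y\ \text{ for all }z,y,\qquad\text{and}\qquad r=0\ \text{ on }Z(q,b).$$

In other words, $r$ recovers $y$ from the codeword $\mathbf Ay$ after a common shift of all coordinates and $b$ arbitrary errors.

**Lemma 4.2.** *Decoders exist with the following parameters.*

1. *Any $q\ge2b+2$, with $\ell=q-2b-1$ and $\Gamma$ depending only on $q$.*
2. *Any large $q$, with $b=\lfloor\alpha q\rfloor$, $\ell\ge q/3$, and $\Gamma=O(\sqrt q)$. Here $\alpha>0$ is an absolute constant.*
3. *Any $q\ge3$, with $b=0$, $\ell=2$, and $\Gamma=2$. This decoder is explicit and linear.*

*Proof.* For (3), take $\mathbf Ay=(y[1],y[2],0,\dots,0)$ and $r(z)=(z[1]-z[3],\,z[2]-z[3])$.

For the other two cases, write $Z=Z(q,b)$ and
$$W:=\{t\mathbf 1+e:\ t\in\mathbb R,\ |\mathrm{supp}\,e|\le2b\}\supseteq Z-Z .$$
Suppose that $V$ is an $\ell$-dimensional subspace and that, for some $\rho<1$,
$$|\langle v,w\rangle|\le\rho\,\|v\|_2\|w\|_2\qquad\text{for all }v\in V,\ w\in W.\tag{1}$$
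Let $P$ and $P'$ be the orthogonal projections onto $V$ and $V^\perp$. By (1), $\|Pw\|_2\le\beta\|P'w\|_2$ on $W$, where $\beta=\rho/\sqrt{1-\rho^2}$. Hence $P'z\mapsto Pz$ is well defined on $P'Z$ and is $\beta$-Lipschitz in $\ell_2$. Kirszbraun's theorem extends it to a $\beta$-Lipschitz map $\psi:V^\perp\to V$.

Let $\mathbf A$ be a Euclidean isometry from $\mathbb R^\ell$ onto $V$, and set
$$r(z):=\mathbf A^{-1}\big(Pz-\psi(P'z)\big).$$
This is a decoder with $\Gamma=(1+\beta)\sqrt q$. It remains to choose $V$.

For part (1) of the lemma, $W$ is a finite union of subspaces of dimension at most $2b+1$. A generic subspace of dimension $q-2b-1$ meets each of them only at $0$. Compactness then gives $\rho<1$.

For part (2), we use Kashin's theorem [Kas77]: for an absolute constant $c\in(0,1]$, there is a subspace of $\mathbb R^q$ of dimension at least $\lfloor q/2\rfloor$ on which $\|v\|_1\ge c\sqrt q\,\|v\|_2$. Let $V$ be its intersection with $\mathbf 1^\perp$, and set $\alpha=c^2/16$.

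Take $v\in V$ and $w=t\mathbf 1+e$, where $S=\mathrm{supp}\,e$ has size at most $2b\le c^2q/8$. Then $\|v_S\|_1\le\frac c2\sqrt q\,\|v\|_2$, so $\|v_{S^c}\|_2\ge\frac c2\|v\|_2$. Therefore
$$\langle v,w\rangle^2=\langle v_S,e\rangle^2\le(1-c^2/4)\,\|v\|_2^2\|e\|_2^2 .$$
On the other hand,
$$\|w\|_2^2\ge\|e\|_2^2-\langle e,\mathbf 1\rangle^2/q\ge(1-c^2/8)\|e\|_2^2 .$$
So (1) holds with an absolute constant $\rho<1$. ∎

### 4.2 Breaking ties

For the rest of this section, fix a $(q,b,\ell,\Gamma)$-decoder and an $(\ell,N)$-field $G$. Put $\sigma:=1/(8q\Gamma)$ and $\tau:=\sigma/\Gamma$.

**Lemma 4.3.** *There is a $3\Gamma^2N$-Lipschitz map $h:\mathbb R^q\to\mathbb R^q$, computable with one query to $G$, such that for every $g\in\mathbb R^q$:*

1. *$\|h(g)-g\|_\infty\le1/(4q)$.*
2. *Unless the query is a root, at most $q-b-1$ coordinates of $h(g)$ exceed $\max h(g)-\tau$.*

*Proof.* Let $D(y):=G(\pi(y))-\pi(y)$. This map is $(N+1)$-Lipschitz and bounded by $2$. Define
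$$y:=r(g)/\sigma,\qquad h(g):=g+\sigma\mathbf AD(y).$$
The Lipschitz constant of $h$ is at most $1+\Gamma^2(N+1)\le3\Gamma^2N$. Also, $\|h(g)-g\|_\infty\le2\sigma\Gamma=1/(4q)$.

By the decoder identity,
$$r(h(g))=\sigma\big(y-\pi(y)+G(\pi(y))\big).$$
Suppose that $\pi(y)$ is not a root, so that some coordinate of $G(\pi(y))$ equals $\pm1$. By the boundary condition, the same coordinate of $y-\pi(y)$ is zero or has the same sign. Thus $\|r(h(g))\|_\infty\ge\sigma$. Since $r$ is $\Gamma$-Lipschitz and vanishes on $Z(q,b)$, the point $h(g)$ is at distance at least $\tau$ from $Z(q,b)$.

If $q-b$ coordinates of $h(g)$ exceeded $\max h(g)-\tau$, raising them to the maximum would give a point of $Z(q,b)$ at distance less than $\tau$. ∎

### 4.3 The thinning map

The support of a thin vector changes as the vector moves, so we cannot apply $h$ directly to its nonzero entries. We apply it to the gaps between the sorted entries.

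**Lemma 4.4 (Thinning).** *For every $n$, there is a $96q\Gamma^4N$-Lipschitz map $F:[0,1]^n\to[0,1]^n$, computable with one query to $G$, such that:*

1. *$\mathrm{supp}\,F(z)\subseteq\mathrm{supp}\,z$ for every $z$.*
2. *If $z$ is $q$-thin and the query is not a root, then $F(z)$ is $(q-b-1)$-thin.*

*Proof.* Sort the entries as $z_{(1)}\ge z_{(2)}\ge\cdots$, with $z_{(t)}:=0$ for $t>n$. Define $g\in\mathbb R^q$ by $g[t]:=z_{(t)}-z_{(t+1)}$. When $g[t]>0$, the set $U_t$ of indices of the $t$ largest entries is well defined, and all of these entries are positive. Set
$$\theta_t:=\min\Big\{\mathrm{clip}\Big(1-\frac{\max h(g)-h(g)[t]}{\tau}\Big),\ \mathrm{clip}\big(4q\,g[t]-1\big)\Big\},$$
$$F(z)[i]:=\max\{\theta_t:\ \theta_t>0,\ \min U_t=i\},$$
where an empty maximum is $0$. Property (1) holds because $\theta_t>0$ implies $g[t]>1/(4q)$.

*Lipschitz constant.* The map $z\mapsto g$ is $2$-Lipschitz. Each $\theta_t$ is therefore Lipschitz in $z$, with constant at most
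$$\max\{(2/\tau)\cdot3\Gamma^2N\cdot2,\ 8q\}=96q\Gamma^4N .$$
Consider two points $z,z'$. If $\|z-z'\|_\infty\ge1/(8q)$, then $\|F(z)-F(z')\|_\infty\le1\le8q\|z-z'\|_\infty$.

Otherwise, take any $t$ for which $\theta_t$ is positive at one of the two points. The gap there exceeds $1/(4q)$, so $U_t$ is defined at both points and is the same set. Hence $F(z)[i]$ and $F(z')[i]$ are maxima of $\theta_t$ over a common set of indices $t$, and the bound follows.

*Property (2).* By Lemma 4.3, at most $q-b-1$ of the $\theta_t$ are positive, and each contributes to one coordinate of $F(z)$. Since $z$ is $q$-thin, $\sum_tg[t]=1$, so $\max g\ge1/q$. Let $t^*$ maximize $h(g)[t]$. Lemma 4.3(1) gives $g[t^*]\ge\max g-1/(2q)\ge1/(2q)$. Thus $\theta_{t^*}=1$, and the largest entry of $F(z)$ is $1$. ∎

## 5 Lower bounds for sparse expected fixed points

### 5.1 From thin vectors to self-maps

**Definition 5.1.** A *palette* for $\mathcal X$ consists of a Lipschitz map $p:\mathcal X\to[0,1]^n$ with $\|p(x)\|_\infty=1$ everywhere, vectors $a_1,\dots,a_n$, and a number $\kappa>0$, such that:

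- $x+a_i\in\mathcal X$ whenever $p(x)[i]>0$.
- $\|\sum_i\gamma_ia_i\|_1\ge\kappa\sum_i\gamma_i$ for every $\gamma\ge0$ with at most $d$ nonzero entries.

**Lemma 5.2.** *Every $\mathcal X$ has a palette. The simplex has one with $n=d+1$, $\kappa=1/(2n^2)$, $\|a_i\|_1\le1$, and a $4n$-Lipschitz map $p$.*

*Proof.* Work in the affine hull of $\mathcal X$. Let $\mathcal X$ contain the ball of radius $2\delta$ around a point $o$, and let $c_1,\dots,c_n$ be a $\delta/2$-net of $\mathcal X$. Put $p(x)[i]=\mathrm{clip}(2-2\|x-c_i\|_1/\delta)$. Choose $a_i$ within distance $\delta$ of $o-c_i$, generically, so that any $d$ or fewer of these vectors are linearly independent. If $p(x)[i]>0$, then $x+a_i$ is within $2\delta$ of $o$. Compactness gives $\kappa>0$.

On the simplex, let $u$ be the uniform vector, and put
$$p(x)[i]=\mathrm{clip}(4n\,x[i]-1),\qquad a_i=(u-e_i)/(4n).$$
If $p(x)[i]>0$, then $x[i]>1/(4n)$, so $x+a_i\in\Delta^d$. A probability vector $\gamma$ with a zero entry satisfies $\|u-\gamma\|_1\ge2/n$, which gives the stated $\kappa$. ∎

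Fix a palette and put $C:=\max\{1,\max_i\|a_i\|_1\}$.

**Lemma 5.3.** *Let $w:\mathcal X\to[0,1]^n$ be $\Lambda$-Lipschitz with $\mathrm{supp}\,w(x)\subseteq\mathrm{supp}\,p(x)$ for all $x$. For $\eta\in(0,1]$, define*
$$\phi(x):=x+\frac\eta n\sum_iw(x)[i]\,a_i .$$
*Then $\phi$ is a $(1+\eta C\Lambda)$-Lipschitz self-map of $\mathcal X$. If $\epsilon<\eta\kappa/n$, every $s$-sparse $\epsilon$-EFP of $\phi$ has an atom $x$ at which $w(x)$ is not $j$-thin.*

*Proof.* The point $\phi(x)$ is a convex combination of $x$ and points $x+a_i\in\mathcal X$. The Lipschitz bound follows from the triangle inequality.

Suppose that $w$ is $j$-thin at every atom of an $s$-sparse $\mu$. Then $\gamma:=\mathbb E_\mu w$ has at most $sj\le d$ nonzero entries, and $\sum_i\gamma_i\ge1$. Hence $\|\mathbb E_\mu[\phi(x)-x]\|_1\ge\eta\kappa/n$. ∎

### 5.2 Putting the pieces together

All three lower bounds use the same construction. Choose integers $q_K>\dots>q_0$ with $q_K\ge n$ and $q_0\le j$. For each $i<K$, let $F_i$ be a thinning map from $q_{i+1}$ to $q_i$, built from a field $G_i$. Put
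$$w:=F_0\circ F_1\circ\dots\circ F_{K-1}\circ p,$$
and let $\Lambda$ be the product of the Lipschitz bounds of these maps.

Evaluating $w$ makes one query to each field. Since $p(x)$ is $q_K$-thin, $w(x)$ is $j$-thin unless one of those queries is a root. By Lemma 5.3, evaluating $w$ at the atoms of a sufficiently accurate sparse EFP therefore queries a root.

Taking $\eta=1/(C\Lambda)$ makes $\phi$ $2$-Lipschitz. If each $G_i$ ranges over an $M$-hard family, Lemma 2.3 gives
$$Q(\mathcal X,s,\epsilon)\ge\frac M{2K}-s\qquad\text{whenever}\qquad\epsilon<\frac\kappa{nC\Lambda}.\tag{2}$$

*Proof of Theorem 1.1(2).* Here $j\ge2$. Set $q_0=j$ and $q_{i+1}=\lfloor3q_i/2\rfloor$, and stop at the first $K\ge1$ with $q_K\ge n$. For $F_i$, use Lemma 4.2(1) with $q=q_{i+1}$ and $b=q_{i+1}-q_i-1$. The dimension $\ell_i$ of its field satisfies
$$\ell_i-1=2q_i-q_{i+1}=\lceil q_i/2\rceil .$$

For every integer $q\ge2$,
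$$\frac1{\lceil q/2\rceil}\le6\Big(\frac1q-\frac1{\lfloor3q/2\rfloor}\Big).$$
This is an equality for even $q$. For odd $q$, it reads $2q(3q-1)\le6(q^2-1)$, which holds when $q\ge3$. Telescoping gives $\sum_i1/(\ell_i-1)\le6/j$.

By Lemma 2.2(1), there are $M$-hard families with $N_i=O(M^{1/(\ell_i-1)})$. The palette, the decoders, and $K$ depend only on $\mathcal X$ and $s$, so $\Lambda=O(M^{6/j})$. We may therefore take $M=\Omega(\epsilon^{-j/6})$ in (2). ∎

*Proof of Theorem 1.2.* Use the simplex palette. Start from $q=n$, and while $q>j$, thin from $q$ to $q-\lfloor\alpha q\rfloor-1\le(1-\alpha)q$. Use the decoders of Lemma 4.2(2) and the fields of Lemma 2.2(2).

Since $n\le s(j+1)$, there are $K=O(\log2s)$ steps. Each has Lipschitz constant $d^{O(1)}$, so $\Lambda=d^{O(\log2s)}$. Every field has dimension at least $j/3$, so $M=2^{\Omega(j)}$. Because $j=\omega(\log d)$, the lower bound in (2) is $2^{\Omega(j)}$. ∎

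*Proof of Theorem 1.3(2).* Let $G$ be an instance from Lemma 2.2(3). Use the simplex palette and the sequence $n,n-1,\dots,2$. At every step, use the decoder of Lemma 4.2(3) and the same field $G$. Since $s\le d/2$, the last term of the sequence is at most $j$.

We have $\Lambda\le(dN)^{O(d)}$, which has polynomial bit length. Each of the $d-1$ steps is piecewise linear, with coefficients of polynomial bit length. Thus $\phi$ can be evaluated exactly in polynomial time, and evaluating it at the atoms of a solution produces a root of $G$.

The two regimes are given by $\eta=1/\Lambda$ and $\eta=1$, in each case with $\epsilon=\eta/(4n^3)$. ∎

### 5.3 A consequence for Sperner's lemma

A *Sperner coloring* of $\Delta^d$ assigns to each $x$ an index $i$ with $x[i]>0$.

**Corollary 5.4.** *Fix $d\ge t\ge2$. Finding $t+1$ differently colored points within distance $\delta$ of each other in a Sperner coloring of $\Delta^d$ requires $\Omega(\delta^{-t/6})$ randomized queries.*

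*Proof.* Build $w$ as in the proof of Theorem 1.1(2), with the simplex palette and $q_0=t$. Choose $M=\Omega(\delta^{-t/6})$ so that $\Lambda\delta<1$. Color $x$ by the first $i$ with $w(x)[i]=1$, or by its first positive coordinate if there is no such $i$. This is a Sperner coloring.

Suppose that no root is queried when $w$ is evaluated at the $t+1$ points. Then $w$ is $t$-thin at each point and equals $1$ in that point's color. Since $\Lambda\delta<1$, all $t+1$ colors have positive weight at the first point, a contradiction. Lemma 2.3 completes the proof. ∎

## 6 The support needed to minimize $\Phi$-regret

In round $t$, a learner announces a distribution $\mu^{(t)}$ on $\mathcal X$. It then receives a utility vector $u^{(t)}$ with entries in $[-1,1]$, which may depend on $\mu^{(t)}$. Its average regret against a deviation $\phi$ is
$$\frac1T\sum_{t=1}^T\big\langle u^{(t)},\ \mathbb E_{x\sim\mu^{(t)}}[\phi(x)-x]\big\rangle .$$
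Call the learner *$s$-sparse* if every $\mu^{(t)}$ has at most $s$ atoms.

For a feature map $m$, let $\Phi^m$ be the set of self-maps of the form $x\mapsto\mathbf Km(x)+c$, and let $k$ be its dimension. Under their Assumption 3.1, Zhang et al. [ZAT+25] obtain average $\Phi^m$-regret $\mathrm{poly}(k)/\sqrt T$ in time $\mathrm{poly}(k,T)$ per round.

**Corollary 6.1.**

1. *If $m$ is also $L$-Lipschitz, a $d$-sparse learner achieves the same regret in time $\mathrm{poly}(k,T,\log L)$ per round.*
2. *Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, no deterministic $\lfloor d/2\rfloor$-sparse learner on $\Delta^d$ reaches average regret $\epsilon$ in time polynomial in $1/\epsilon$ and the input size. This holds even against one given Lipschitz deviation.*
3. *Fix $\mathcal X$ and $s\le d/2$. For an $s$-sparse learner with oracle access to one $2$-Lipschitz deviation, reaching average regret $\epsilon$ with probability $2/3$ requires $\Omega(\epsilon^{-j/6})$ rounds and queries in total.*

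*Proof.* The algorithm of [ZAT+25] plays an approximate EFP of a map $x\mapsto\mathbf K^{(t)}m(x)+c^{(t)}$ whose coefficients are bounded by $\mathrm{poly}(k)$. Its regret analysis uses no other property of $\mu^{(t)}$. Lemma 3.2 does not require a self-map, so we can apply it before each play. This proves (1).

For (2) and (3), we follow Hazan and Kale [HK07]. Let $u^{(t)}$ be the sign vector of $\mathbb E_{\mu^{(t)}}[\phi(x)-x]$, which takes at most $s$ evaluations of $\phi$ to compute. The average regret is then the average EFP error, so some $\mu^{(t)}$ is a sparse $\epsilon$-EFP. Now apply Theorem 1.3(2), with $\epsilon=1/(4(d+1)^3)$, and Theorem 1.1(2), respectively. ∎

**Remark 6.2.** Part (2) persists under Assumption 3.1 of [ZAT+25]. That assumption asks for efficiently computable, polynomially bounded features with $m(0)=0$. It also asks that $\Phi^m$ contain the identity and that $\mathrm{conv}\,m(\mathcal B_1(0))$ contain a ball of inverse-polynomial radius around $0$.

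Use isotropic coordinates, in which $\mathcal B_1(0)\subseteq\mathcal X\subseteq\mathcal B_{d+1}(0)$. The simplex palette map $p$ is constant on $\mathcal X/2$, so $\phi(x)=x+\phi(0)$ there. Put
$$\chi(x)[i]:=\Big(\frac{x[i]}{d+1}\Big)^3,\qquad\beta:=\epsilon/4,\qquad\phi':=(1-\beta)\phi+\beta\chi .$$
In the original norm, an $\epsilon/2$-EFP of $\phi'$ is an $\epsilon$-EFP of $\phi$. Take the features
$$m(x):=\Big(x,\ \frac{\phi'(x)-\phi'(0)-(1-\beta)x}\beta\Big).$$
They are polynomially bounded and vanish at $0$, and $\Phi^m$ contains both the identity and $\phi'$. On $\mathcal X/2$ we have $m(x)=(x,\chi(x))$. Hence the convex hull of the points $m(\pm e_i/2)$ and $m(\pm e_i/4)$ contains a ball of radius $1/\mathrm{poly}(d)$ around $0$.

## 7 Conclusions and open problems

Expected fixed points become tractable gradually as their support grows. On a polytope, $s$ atoms divide the query exponent of Brouwer's problem by $\Theta(s)$. Polynomial complexity requires a number of atoms linear in the dimension.

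Several questions remain. We do not know the complexity at exponentially small precision when $d/2<s<d$, or the exact exponent between $j/6$ and $j$. Our upper bound for $s<d$ counts only queries and applies only to polytopes, so the Euclidean ball is a natural next case. Finally, our hard maps are not low-degree polynomials, and it would be useful to know whether such deviations admit efficient learners with much smaller support.

## References

[ADF+26a] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.

[ADF+26b] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141.

[BK12] I. Bárány, R. Karasev. Notes about the Carathéodory number. *Discrete Comput. Geom.*, 2012.

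[CD08] X. Chen, X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*, 2008.

[CD09] X. Chen, X. Deng. On the complexity of 2D discrete fixed point problem. *Theoret. Comput. Sci.*, 2009.

[CHPS26] V. Cheval, F. Horn, S. Paul, M. Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897.

[CT05] E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

[CT07] X. Chen, S.-H. Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088.

[Dob15] M. G. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. *Invent. Math.*, 2015.

[FGK23] D. J. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. ICML 2023.

[FH21] D. P. Foster, S. Hart. Forecast hedging and calibration. *J. Polit. Econ.*, 2021.

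[GGM08] G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML 2008.

[GRRS24] R. Gao, M. Roghani, A. Rubinstein, A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. FOCS 2024.

[HK07] E. Hazan, S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. NIPS 2007.

[HPV89] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[Kas77] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[Pap94] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci.*, 1994.

[Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.

[ZAFS24] B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. NeurIPS 2024.

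[ZAT+25] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Learning and computation of $\Phi$-equilibria at the frontier of tractability. arXiv, February 2025.

## A Proof of Lemma 2.2

**Part 1.** Consider functions $f:\{1,\dots,B\}^\ell\to\{0,\pm e_1,\dots,\pm e_\ell\}$ such that $x+f(x)$ stays in the grid and no two points at $\ell_\infty$ distance $1$ have opposite nonzero values. Chen and Teng [CT07, Theorem 2.2] show that, for fixed $\ell$, finding a zero takes $\Omega(B^{\ell-1})$ randomized queries.

Interpolate $f$ linearly on the Kuhn triangulation and rescale the domain to $[-1,1]^\ell$, obtaining $\tilde f$. Put $G:=\pi(-\ell\tilde f)$. This is an $(\ell,O(B))$-field, and it can be evaluated with $\ell+1$ queries to $f$. In a simplex with no zero vertex, nothing cancels, so $\|\tilde f\|_1=1$ and $\|G\|_\infty=1$. Every root therefore lies in a simplex with a zero of $f$ at a vertex.

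**Part 2.** Rubinstein [Rub16] gives an absolute constant $c>0$ and a family of maps $f:[-1,1]^\ell\to[-1,1]^\ell$ with the following properties. The maps are $O(1)$-Lipschitz in $\ell_2$, and finding $y$ with $\|f(y)-y\|_2\le c\sqrt\ell$ takes $2^{\Omega(\ell)}$ randomized queries. The family is finite, since it is indexed by paths in a finite graph.

Put $G(y):=\pi\big((y-f(y))/c\big)$. This is an $(\ell,O(\sqrt\ell))$-field, and each of its roots satisfies $\|f(y)-y\|_\infty<c$.

**Part 3.** Consider a three-coloring of an exponentially large square grid, given by a circuit. The bottom side has the first color, the rest of the left side has the second, and the rest of the boundary has the third. Chen and Deng [CD09] show that finding a unit square with all three colors is PPAD-complete.

Assign the vectors $(0,-1)$, $(-1,0)$, and $(1,1)$ to the three colors. Interpolate linearly on triangles and rescale the domain, obtaining $\tilde f$. Then $G:=\pi(3\tilde f)$ is a field. Every convex combination of two of the three vectors has $\ell_\infty$ norm at least $1/3$, so every root lies in a trichromatic triangle. ∎
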